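# Leveraging Gaussian Geometry for Neyman-Pearson Selection of Graph Similarity Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dynamic graph can be monitored by applying many similarity measures to consecutive snapshots and raising an alarm when any of them crosses its threshold. We study how to choose the thresholds of $m$ measures so as to detect the most of $n$ given anomalies at a fixed false positive rate. We assume that normal changes are centered Gaussian with an arbitrary known covariance. We judge an algorithm by its *signal loss*, the factor by which the anomalies must be amplified for it to match the optimum. When the measures are seminorms with a subgradient oracle, we give a randomized polynomial-time algorithm with loss $O((\log mn)^{1/4+\epsilon})$. The exponent $1/4$ is optimal under the Strongish Planted Clique Hypothesis. When the measures are absolute values of linear scores, an absolute constant loss suffices to reach 99% of the optimum. Reaching all of it costs $O(\sqrt{\log\log n})$, and this exponent is optimal for deterministic algorithms unless FPT = W[1].**

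## I. Introduction

Communication networks, social networks and distributed systems usually change gradually. An unusually large difference between consecutive snapshots is therefore evidence of a failure or an attack. There are many ways to measure this difference, and an operator must decide which ones to monitor.

Yan and Eidenbenz [20] posed this decision as the Similarity Measure Selection (SMS) problem. An ensemble raises an alarm when any selected measure does, and it should detect as many labeled anomalies as possible within a false positive budget. They proved that SMS is NP-hard to approximate beyond $1-1/e$, and proposed a greedy algorithm with no approximation guarantee. Their work leaves open what an efficient selection procedure can actually promise.

The difficulty is that false alarms overlap. A thousand measures that err on the same days cost no more than one, so a good algorithm must find large groups of measures that err together. For arbitrary binary classifiers this is very hard, as we recall in Section II. Real classifiers, however, threshold numerical scores, and in [20] the thresholds are multiples of a standard deviation. This suggests modeling normal changes as Gaussian and asking a question familiar from detection theory: *how much stronger must the anomalies be for an efficiently designed ensemble to do as well as the best one?* We call this factor the signal loss. At a fixed false positive rate, a union bound gives loss $O(\sqrt{\log mn})$.

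Our contributions, all for centered Gaussian normal changes with known covariance and a fixed false positive rate, are as follows. **(1)** For measures that are seminorms with a subgradient oracle, we give a randomized polynomial-time algorithm that respects the false positive budget and matches the optimal detection count with loss $O((\log mn)^{1/4+\epsilon})$. **(2)** Under the Strongish Planted Clique Hypothesis, we show that loss $(\log mn)^{1/4-\epsilon}$ does not suffice to reach any constant fraction of the optimum in polynomial time. **(3)** For linear scores, we give a deterministic algorithm that reaches a $1-\delta$ fraction of the optimum with loss $O(\sqrt{\log\log(4/\delta)})$, whatever the number of measures and their correlations. Here logarithmically many independent normal samples can replace the covariance. **(4)** For linear scores, we show that no deterministic polynomial-time algorithm reaches the full optimum with loss $(\log\log n)^{1/2-\epsilon}$, unless FPT = W[1].

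Section II discusses earlier work, and Section III defines the problem. Sections IV and V treat seminorms and linear scores, respectively. Section VI concludes, and the appendices prove the two hardness results.

## II. Related Work

Scott and Nowak [17] developed statistical learning under the Neyman-Pearson criterion. On the computational side, the dual of SMS is Partial Red-Blue Set Cover. Chlamtáč *et al.* [5] approximate it within $\tilde O(m^{1/3})$, and it is NP-hard to approximate within $2^{\log^{1-o(1)}m}$ [8]. Guruswami *et al.* [11] study Red-Blue Set Cover with the optimum as a parameter. These algorithms apply to arbitrary binary classifiers and inflate the number of false alarms. Our work differs in that it assumes a noise model and keeps the false positive budget.

Optimal thresholds for Gaussian statistics have been studied in weighted multiple testing [9, 19], where the constraint is on the sum of the individual false positive rates. This ignores overlap. If $m$ scores coincide on normal data but each detects a different anomaly, such a constraint forces loss $\Omega(\sqrt{\log m})$.

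Talagrand's majorizing measure theorem [18] describes the supremum of a given Gaussian process. Ding *et al.* [7], Meka [15] and Borst *et al.* [3] give algorithms for estimating that supremum, and De *et al.* [6] show how to sparsify it. In these works the index set is given, whereas we must choose it to maximize a coverage objective. We are not aware of an earlier guarantee for this choice that improves on the union bound.

Several of our tools have precedents. Restricting to the sets that contain a guessed element is used in [5], and repeating such restrictions until a family is well behaved resembles the spread families of [2]. Our choice of radii is a ball-growing argument, as in [13]. Section V adapts top-down rounding for group Steiner trees [10] to a layered digraph. Flow relaxations on such digraphs can have large gaps [21], but our level budgets grow fast enough to absorb them. Appendix A starts from a clique-product construction like those in [1, 14], with a different soundness analysis.

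## III. Problem Formulation

Represent each snapshot by a vector of attributes, such as edge weights or degree counts, and let $Z\in\mathbb R^d$ be the difference between consecutive snapshots. In normal operation $Z=Ag$, where $g$ is a standard Gaussian vector and $A$ is known. The labeled anomalies are arbitrary vectors $y_1,\dots,y_n\in\mathbb R^d$.

Each measure $s\in\{1,\dots,m\}$ is a seminorm $\|\cdot\|_s$. Examples are $l_p$ distances, the spectral distance, and maxima of local linear statistics, in the spirit of graph scans [16]. A measure is *linear* if $\|z\|_s=|\langle a_s,z\rangle|$. Taking $Z$ to be the vector of centered scores, the linear case includes the two-sided rule of [20] whenever those scores are jointly Gaussian.

A threshold vector $\theta\in(0,\infty]^m$ raises an alarm on $z$ if $\|z\|_s\ge\theta_s$ for some $s$. Setting $\theta_s=\infty$ deselects $s$. For a budget $0<\gamma\le1/2$, define

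$$\begin{aligned}
w(\theta)&=\Pr[\theta\text{ raises an alarm on }Ag],\\
d_\lambda(\theta)&=|\{i:\theta\text{ raises an alarm on }\lambda y_i\}|,\\
\mathrm{OPT}&=\max\{d_1(\theta):w(\theta)\le\gamma\}.
\end{aligned}$$

We seek $\theta$ with $w(\theta)\le\gamma$ and $d_\lambda(\theta)$ close to $\mathrm{OPT}$, for a small signal loss $\lambda$.

A seminorm is accessed through a subgradient oracle. Given $z$, it returns a vector $a$, depending measurably on $z$, with $\langle a,z\rangle=\|z\|_s$ and $|\langle a,\cdot\rangle|\le\|\cdot\|_s$. Our algorithms count arithmetic operations, Gaussian samples and oracle calls at unit cost. Our hardness results concern ordinary algorithms on explicit rational inputs. Throughout, $|v|$ is the Euclidean length, and $C$ is an absolute constant that may change from line to line.

### A. Candidates

A *candidate* is a pair $c=(s,\tau)$, where $\tau>0$ is one of the scores $\|y_i\|_s$. There are $M\le mn$ candidates. Put

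$$D_c=\{i:\|y_i\|_s\ge\tau\},\qquad F_c(g)=\|Ag\|_s/\tau=\max_{v\in K_c}\langle v,g\rangle .$$

Here $K_c$ is a symmetric compact set, and the oracle supplies a maximizer $v_c(g)=A^{T}a/\tau$. For a set $S$ of candidates, write $D(S)=\bigcup_{c\in S}D_c$ and $F_S=\max_{c\in S}F_c$.

Take optimal thresholds, and raise each to the smallest anomaly score at or above it, or to $\infty$ if there is none. This gives a set $S^*$ with

$$|D(S^*)|=\mathrm{OPT},\qquad \Pr[F_{S^*}\ge1]\le\gamma. \tag{1}$$

Conversely, suppose that

$$\Pr[F_S\ge\lambda]\le\gamma. \tag{2}$$

Then the thresholds $\theta_s=\lambda\min\{\tau:(s,\tau)\in S\}$ satisfy $w(\theta)\le\gamma$ and $d_\lambda(\theta)=|D(S)|$. It therefore suffices to find a set $S$ that satisfies Eq. (2) and has large $|D(S)|$.

### B. Gaussian Facts

For a bounded set $K$, let $F_K(g)=\sup_{v\in K}\langle v,g\rangle$ and $\omega(K)=\mathbb E F_K$. We use four known facts. The first three can be found in [4], and the last is the majorizing measure theorem [18].

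- **(G1)** If $\sigma>0$ bounds the lengths in $K$, then for $x\ge 0$ each of the events $F_K\ge\omega(K)+\sigma x$ and $F_K\le\omega(K)-\sigma x$ has probability at most $e^{-x^2/2}$.
- **(G2)** If moreover $K$ is finite, then $\omega(K)\le\sigma\sqrt{2\ln|K|}$.
- **(G3)** For $\rho>0$, the set $K$ can be partitioned into at most $\exp(C\omega(K)^2/\rho^2)$ cells of diameter at most $\rho$.
- **(G4)** A finite family $K$ of vectors has successively finer partitions $\mathcal A_0=\{K\},\mathcal A_1,\dots$ with $|\mathcal A_\ell|\le2^{2^\ell}$, such that $\sum_\ell2^{\ell/2}\operatorname{diam}A_\ell(v)\le C\omega(K)$ for every $v\in K$. Here $A_\ell(v)$ is the cell of $\mathcal A_\ell$ that contains $v$.

Let $L=\ln(2/\gamma)$.

**Lemma 1:** There is an absolute constant $C_1$ such that, if $K$ is symmetric and $\Pr[F_K\ge1]\le3\gamma/2$, then $\omega(K)\le C_1$ and all vectors in $K$ have length at most $C_1/\sqrt L$.

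*Proof:* For $v\in K$ we have $\Pr[|\langle v,g\rangle|\ge1]\le3\gamma/2\le3/4$. The corresponding two-sided quantile of a standard normal variable is at least $\sqrt L/C$, so $|v|\le\sigma:=C/\sqrt L$. Since $\Pr[F_K<1]\ge1/4>e^{-2}$, (G1) gives $\omega(K)\le1+2\sigma$. □

For any set $K$ of vectors of length at most $C_1/\sqrt L$, (G1) also gives

$$\Pr[F_K\ge\omega(K)+2C_1]\le\gamma/2. \tag{3}$$

## IV. Selection among Arbitrary Seminorms

**Theorem 1:** Fix $\epsilon>0$. In the model of Section III, there is a randomized algorithm, running in time polynomial in $m,n,d$ and $1/\gamma$, that with probability at least $0.99$ returns $\theta$ with

$$w(\theta)\le\gamma,\qquad d_\lambda(\theta)\ge\mathrm{OPT},\qquad \lambda=O_\epsilon\big(\ln^{1/4+\epsilon}(mn/\gamma)\big).$$

Let $N=\max\{\ln(mn/\gamma),N_0\}$, where $N_0$ is a sufficiently large absolute constant. The algorithm builds a polynomial-size list of groups of candidates, called *cores*. We show that $e^{O(\sqrt N)}$ cores suffice to cover $S^*$, and that any union of that many cores satisfies Eq. (2). Greedy coverage then completes the selection.

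### A. Preparing Individual Candidates

Let $T=\lceil e^{5N}\rceil$.

**Step 1:** Draw $T$ Gaussian samples, and discard $c$ if $F_c\ge1$ on more than a $5\gamma/4$ fraction of them. By Hoeffding's inequality, except with probability $e^{-N}/2$, all of $S^*$ survives and every survivor has $\Pr[F_c\ge1]\le3\gamma/2$. We condition on this event and consider only survivors from now on. Lemma 1 then applies to each $K_c$. By Eq. (1), it also applies to $\bigcup_{c\in S^*}K_c$.

**Step 2:** Draw fresh samples $g_1,\dots,g_T$, and let $V_c=\{v_c(g_1),\dots,v_c(g_T)\}$. For a set $Q$ of candidates, write $V(Q)=\bigcup_{c\in Q}V_c$.

**Lemma 2:** Except with probability $e^{-N}/2$ over Step 2,

$$\Pr_g\big[F_c(g)>F_{V_c}(g)+CN^{1/4}\text{ for some }c\big]\le\gamma/2 .$$

*Proof:* By (G3), partition $K_c$ into $P\le e^{C\sqrt N}$ cells of diameter at most $N^{-1/4}$. Let $p_E$ be the probability that $v_c(g)$ lies in cell $E$. The probability that the cell of $v_c(g)$ misses $V_c$ is $\sum_Ep_E(1-p_E)^T\le P/T$.

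For each cell $E$, the variable $\sup_{u,v\in E}\langle u-v,g\rangle$ has mean at most $2C_1$. By (G1), it exceeds $2C_1+N^{-1/4}\sqrt{10N}$ with probability at most $e^{-5N}$.

If none of these events occurs, then $F_c(g)\le F_{V_c}(g)+CN^{1/4}$. Summing over $c$, the joint failure probability over the samples and $g$ is at most $2Me^{C\sqrt N-5N}\le e^{-3N}$. Since $\gamma\ge e^{-N}$, Markov's inequality proves the lemma. □

### B. Building the Cores

We use scales $j=0,\dots,J$, where $J=\lceil\frac14\log_2N\rceil$. By (G3), there is an absolute constant $C_0$ such that $V(S^*)$ and each $V_c$ can be partitioned into at most $e^{h_j}$ cells of diameter at most $2^{-j}$, where $h_j=C_04^j$. Set

$$b_j=\sqrt N\,4^j,\qquad \kappa=\lceil4^{2/\epsilon}\rceil,\qquad k=\lceil\log_\kappa N\rceil,\qquad R_{j,a}=4^a2^{-j}\quad(0\le a\le k).$$

Note that $\Lambda:=4^k\le4N^{\epsilon/2}$.

**Definition 1:** For a nonempty set $Q$ of candidates and $v\in V(Q)$, let

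$$Q(v,R)=\{c\in Q:\operatorname{dist}(v,V_c)\le R\},\qquad r_Q(v,R)=\ln\frac{|Q|}{|Q(v,R)|}.$$

We say that $v$ is *rare at scale $j$* in $Q$ if $r_Q(v,R_{j,k})>b_j$. The *core* of $Q$ consists of those $c\in Q$ for which no vector of $V_c$ is rare at any scale.

The quantity $r_Q(v,R)$ lies in $[0,N]$ and is nonincreasing in $R$.

**Lemma 3:** Let $R\ge2^{-j}$. Suppose that the points of $P\subseteq V(Q)$ are more than $3R$ apart and that $r_Q(p,R)\le x$ for all $p\in P$. Then $|P|\le e^{h_j+x}$.

*Proof:* Two points within distance $R$ of the same scale-$j$ cell of $V_c$ are at most $3R$ apart. Hence each $c$ belongs to at most $e^{h_j}$ of the sets $Q(p,R)$. Each of these sets has at least $e^{-x}|Q|$ members, and double counting gives the bound. □

Suppose that $v$ is rare at scale $j$. Then some $a<k$ satisfies

$$r_Q(v,R_{j,a})\le\kappa\,r_Q(v,R_{j,a+1}), \tag{4}$$

since otherwise $r_Q(v,R_{j,0})>\kappa^kb_j\ge N$. Take the least such $a$, put $x=\lfloor r_Q(v,R_{j,a+1})\rfloor$, and say that $v$ has *type* $(j,a,x)$. A vector has one type for each scale at which it is rare.

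**Step 3:** Build a tree whose root is the set of all surviving candidates. At a node $Q$, for each type $(j,a,x)$, choose a maximal set of vectors of that type that are more than $3R_{j,a}$ apart. Call them *pivots*. Each pivot $p$ creates a child $Q'=Q(p,R_{j,a+1})$.

Every child is nonempty and satisfies

$$|Q'|\le e^{-x}|Q|\qquad\text{and}\qquad|Q'|<e^{-b_j}|Q|. \tag{5}$$

In particular, the construction terminates.

**Lemma 4:** The tree has at most $2M^{2\kappa+2}$ nodes.

*Proof:* Every type that occurs has $x\ge b_j-1\ge\max\{h_j,1\}$. By Eq. (4) and Lemma 3, the number of its pivots is at most $e^{h_j+\kappa(x+1)}\le e^{(2\kappa+1)x}$. Eq. (5) now gives

$$\sum_{Q'\text{ child of }Q}\Big(\frac{|Q'|}{|Q|}\Big)^{2\kappa+2}\le(J+1)\,k\sum_{x\ge\sqrt N-1}e^{-x}\le\frac12,$$

because $J$ and $k$ are at most $\lceil\log_2N\rceil$. By induction, the subtree at $Q$ has at most $1+|Q|^{2\kappa+2}\le2|Q|^{2\kappa+2}$ nodes. □

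The next lemma is where the optimal ensemble enters. Following its rare vectors splits it into at most $e^{h_j}$ parts at scale $j$, while the surrounding node shrinks by the much larger factor $e^{b_j}$.

**Lemma 5:** The set $S^*$ is contained in the union of the cores of at most $B:=\lceil2e^{(C_0+2)\sqrt N}\rceil$ nodes.

*Proof:* Let $\beta=(C_0+2)/\sqrt N$. We show by induction on $|Q|$ that at most $2|Q|^\beta$ cores cover $S^*\cap Q$.

Consider each scale-$j$ cell $E$ of $V(S^*)$ that contains a vector $v\in V(Q)$ rare at scale $j$ in $Q$. Let $(j,a,x)$ be the type of $v$. By maximality, some pivot $p$ of this type is within $3R_{j,a}$ of $v$. All of $E$ is then within $3R_{j,a}+2^{-j}\le R_{j,a+1}$ of $p$. Thus the child created by $p$ contains every $c\in Q$ for which $V_c$ meets $E$. Select one such child for each such cell.

Every member of $S^*\cap Q$ lies in the core of $Q$ or in a selected child. By Eq. (5), the number of cores needed is at most

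$$1+\sum_je^{h_j}\cdot2\big(e^{-b_j}|Q|\big)^\beta=1+2|Q|^\beta\sum_je^{-2\cdot4^j}\le2|Q|^\beta .$$

At the root, $|Q|\le e^N$. □

### C. Similarity Measure Selection

**Step 4:** Start with $S=\emptyset$. Repeat $\lceil B(1+\ln n)\rceil$ times: add to $S$ the core that increases $|D(S)|$ the most.

**Lemma 6:** The resulting set satisfies $\omega(V(S))\le C\Lambda N^{1/4}\ln N$.

*Proof:* Every vector of a candidate in the core of $Q$ has $r_Q(v,\Lambda2^{-j})\le b_j$. By Lemma 3, a maximal subset of these vectors with mutual distances above $3\Lambda2^{-j}$ has size at most $e^{h_j+b_j}$. Step 4 uses at most $e^{C\sqrt N}$ cores. Hence $V(S)$ has a net $\mathcal N_j\subseteq V(S)$ of radius $3\Lambda2^{-j}$ with

$$\ln|\mathcal N_j|\le C\sqrt N\,4^j .$$

The same bounds hold for $\mathcal N_{J+1}=V(S)$, since $\ln(MT)\le7N$ and $4^J\ge\sqrt N$.

Let $\pi_j(v)$ be a point of $\mathcal N_j$ nearest to $v$, and let $\pi_{-1}(v)=0$. Then $v=\sum_{j=0}^{J+1}(\pi_j(v)-\pi_{j-1}(v))$. The $j$th increment has length at most $C\Lambda2^{-j}$ and takes at most $\exp(C\sqrt N4^j)$ values. By (G2), each of the $J+2$ increments contributes at most $C\Lambda N^{1/4}$ to $\omega(V(S))$. □

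*Proof of Theorem 1:* The running time is polynomial by Lemma 4. Steps 1 and 2 succeed with probability at least $1-e^{-N}\ge0.99$.

By Lemma 5, whenever $\mathrm{OPT}-|D(S)|$ is positive, some core reduces it by at least a $1/B$ fraction. After Step 4 the shortfall is at most $ne^{-1-\ln n}<1$. Thus $|D(S)|\ge\mathrm{OPT}$.

By Lemma 2 and Eq. (3), with probability at least $1-\gamma$ over $g$,

$$F_S(g)<\omega(V(S))+2C_1+CN^{1/4}.$$

Lemma 6 bounds the right side by $O_\epsilon(N^{1/4+\epsilon})$, which gives Eq. (2). □

### D. Optimality of the Exponent

The Strongish Planted Clique Hypothesis (SPCH) [14] asserts that the following holds for some $\zeta\in(0,1/2)$. No algorithm running in time $\nu^{o(\log\nu)}$ accepts $G(\nu,1/2)$ with probability at most $1/3$, and accepts it with probability at least $2/3$ after a clique is planted on $\lceil\nu^\zeta\rceil$ random vertices. We take the hypothesis to include randomized algorithms.

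**Theorem 2:** Assume SPCH, and fix $\gamma\in(0,1/2]$, $\epsilon\in(0,1/4)$ and $\alpha\in(0,1]$. No randomized polynomial-time algorithm returns, on every instance and with probability at least $3/4$, thresholds with

$$w(\theta)\le\gamma,\qquad d_\lambda(\theta)\ge\alpha\,\mathrm{OPT},\qquad\lambda=(\ln mn)^{1/4-\epsilon}.$$

This holds even when $A$ is the identity and every measure is a weighted maximum of absolute values of coordinates.

The proof is in Appendix A.

## V. Selection among Linear Scores

The hard measures of Theorem 2 each respond to many directions. When each measure responds to one direction, the dependence on $m$ disappears.

**Theorem 3:** In the model of Section III, suppose that all measures are linear, and let $0<\delta\le1/2$. A deterministic algorithm, running in time polynomial in $m,n,d$ and $\log(1/\delta)$, returns $\theta$ with

$$w(\theta)\le\gamma,\qquad d_\lambda(\theta)\ge(1-\delta)\mathrm{OPT},\qquad\lambda=C\sqrt{\ln\ln(4/\delta)} .$$

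If $A$ is unknown, the same guarantee holds with probability $1-\beta$, for $0<\beta\le1/2$, given $O(\log(mn/\beta))$ independent normal samples.

Neither the loss nor the sample size depends on $\gamma$. Taking $\delta=1/(2n)$ gives $d_\lambda(\theta)\ge\mathrm{OPT}$ with loss $O(\sqrt{\ln\ln 8n})$.

### A. Encoding the Optimal Ensemble

We now have $F_c(g)=|\langle v_c,g\rangle|$ for a fixed vector $v_c$. Discard the candidates with $|v_c|>C_1/\sqrt L$. By Lemma 1, this preserves $S^*$. Let $\Delta_\ell=2^{2^\ell}$, and let $H\ge1$ be least with $\Delta_H\ge M$.

Apply (G4) to $(v_c)_{c\in S^*}$, and replace $\mathcal A_H$ by the partition into single candidates. The cells of $\mathcal A_0,\dots,\mathcal A_H$ form a tree with at most $\Delta_\ell$ nodes at depth $\ell$. Label each non-root cell by one of its members, and give the root the vector $v_{c_0}=0$. By (G4) and Lemma 1, the labels $c_1,\dots,c_H$ on each root-to-leaf path satisfy

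$$\sum_{\ell=1}^H2^{\ell/2}|v_{c_\ell}-v_{c_{\ell-1}}|\le W \tag{6}$$

for an absolute constant $W$.

We search for such a tree inside a layered digraph. Layer 0 contains the root $o$, with vector $0$ and counter $0$. Each layer $\ell=1,\dots,H$ contains all pairs $(c,b)$ of a candidate and a counter $b\in\{0,\dots,2H\}$. An edge joins $(c,b)$ in layer $\ell-1$ to $(c',b')$ in layer $\ell$ when

$$b'=b+\big\lceil(H/W)\,2^{\ell/2}|v_{c'}-v_c|\big\rceil .$$

The roundings add at most $H$ along a path, so the tree of $S^*$ is a subgraph. Conversely, every path from $o$ to layer $H$ satisfies Eq. (6) with $2W$ in place of $W$.

### B. Relaxation and Rounding

Let $U$ be the set of anomalies not yet detected. Introduce a capacity $x_e\ge0$ for each edge. Write $x(u)$ for the total capacity entering node $u$, and set $x(o)=1$. We maximize $\sum_{i\in U}f_i$ subject to two families of linear constraints:

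- The capacity leaving a node $u$ in layer $\ell-1$ is at most $\Delta_\ell\,x(u)$.
- For each $i\in U$ separately, the capacities support a flow of value $f_i\in[0,1]$ from $o$ to the last-layer nodes $(c,b)$ with $i\in D_c$.

Giving capacity 1 to the edges of the tree of $S^*$ shows that the optimum is at least $|U\cap D(S^*)|$.

Take an optimal solution, and delete the nodes with $x(u)=0$. Put $\Pi_0=1$, $\Pi_\ell=\Delta_1\cdots\Delta_\ell$ and $k_\ell=2^{\ell+2}\Pi_\ell$. Grow a random tree from $o$ as follows. Each copy of a node $u$ in layer $\ell-1$ makes $k_\ell$ independent draws. A draw picks the outgoing edge $e$ with probability $x_e/(\Delta_\ell x(u))$, and picks nothing with the remaining probability. Each picked edge creates a fresh copy of its head. We select the candidates that appear at depth $H$.

Since $k_\ell\le2^{2^{\ell+2}}$, the tree has at most $\Delta_\ell^8$ nodes at depth $\ell$. As $\Delta_H\le\max\{4,M^2\}$, its size is polynomial.

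**Lemma 7:** Each $i\in U$ belongs to $D_c$ for some selected $c$ with probability at least $f_i/2$.

*Proof:* Let $p(u)$ be the probability of this event for the tree grown from $u$. By induction on $\ell$, following only the first draw at each step leads from $o$ to a given node $u$ in layer $\ell$ with probability $x(u)/\Pi_\ell$. Therefore

$$\sum_{u\text{ in layer }\ell}x(u)p(u)\le\Pi_\ell\,p(o). \tag{7}$$

Call $u$ *strong* if $p(u)\ge1/2$, and *weak* otherwise. If $o$ is strong we are done, so assume that it is weak. For a weak node $u$ in layer $\ell-1$, let

$$a=\frac1{\Delta_\ell x(u)}\sum_{e=(u,u')}x_e\,p(u').$$

Then $1/2>p(u)=1-(1-a)^{k_\ell}\ge1-e^{-k_\ell a}$. This forces $k_\ell a<1$, and hence $p(u)\ge k_\ell a/2$. The capacity from $u$ to strong nodes is thus at most

$$2\Delta_\ell\, x(u)\,a\le4\Delta_\ell\, x(u)p(u)/k_\ell .$$

By Eq. (7), the total capacity from weak nodes in layer $\ell-1$ to strong nodes is at most $4\Pi_\ell p(o)/k_\ell=2^{-\ell}p(o)$. The flow for $i$ starts at a weak node and ends at strong nodes, so all of it crosses such edges. Summing over $\ell$ gives $f_i\le p(o)$. □

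### C. Combining the Rounds

*Proof of Theorem 3:* The recursion for $p(u)$ also computes detection probabilities when some draws have been fixed. The method of conditional expectations therefore finds a tree whose candidates detect at least $|U\cap D(S^*)|/2$ members of $U$. Repeat this for $t=\lceil\log_2(1/\delta)\rceil$ rounds, updating $U$ each time, and let $S$ be the set of all selected candidates. Each round at least halves any positive shortfall, so $|D(S)|\ge(1-\delta)\mathrm{OPT}$.

Put $\xi=\sqrt{2(8+\ln t)}$. The $t$ trees have at most $t\Delta_\ell^8$ edges entering depth $\ell$. The increment $v=v_{c'}-v_c$ of such an edge satisfies $|\langle v,g\rangle|\le\xi2^{\ell/2}|v|$, except with probability $2e^{-\xi^22^\ell/2}$. Moreover,

$$\sum_{\ell\ge1}2t\,\Delta_\ell^8\,e^{-\xi^22^\ell/2}\le\frac12 .$$

Summing the increments along paths gives $F_S\le2\xi W$ with probability at least $1/2$. By (G1), $\mathbb EF_S\le2\xi W+C$. Eq. (3) then gives Eq. (2) with $\lambda=O(\xi)=O(\sqrt{\ln\ln(4/\delta)})$.

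Finally, the algorithm uses $A$ only through the $O(M^2)$ lengths $|v_c|$ and $|v_c-v_{c'}|$. Each is the standard deviation of a known linear function of $Z$. By the chi-square tail bound, $O(\log(mn/\beta))$ samples estimate all of them within a factor of 2 with probability $1-\beta$. Run the algorithm with half of each estimate. These values never exceed the true lengths, so $S^*$ survives and its tree still embeds. They are at least a quarter of the true lengths, so $\lambda$ grows by only a constant factor. □

Some growth of the loss is necessary if the full optimum is required.

**Theorem 4:** Fix $\gamma\in(0,1/2]$ and $\epsilon\in(0,1/2)$. Unless FPT = W[1], no deterministic polynomial-time algorithm for linear measures guarantees $w(\theta)\le\gamma$ and $d_\lambda(\theta)\ge\mathrm{OPT}$ with $\lambda=(\ln\ln n)^{1/2-\epsilon}$ for all large $n$. This holds even for independent scores.

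The proof is in Appendix B.

## VI. Conclusions

For Gaussian normal changes and a fixed false positive rate, we have determined the exponent of the signal loss that polynomial-time selection requires. It is $1/4$, as a power of $\log mn$, for general seminorms, assuming SPCH. For linear scores, a constant loss suffices for any fixed fraction of the optimum below one.

These guarantees compare ensembles built from the given measures, and they count detections on the given anomalies, as SMS does. They do not cover arbitrary noise distributions. We have not optimized the constants or the polynomial running times, and we report no experiments. It remains open whether the constant in Theorem 3 can be brought arbitrarily close to 1 for fixed $\delta$, and whether Theorem 2 follows from a worst-case assumption.

## References

[1] N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, and O. Weinstein. Inapproximability of densest κ-subgraph from average case hardness. Manuscript, 2011.

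[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[3] S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. In *ITCS*, 2021.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX*, 2023.

[6] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[7] J. Ding, J. R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175(3), 2012.

[8] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

[9] E. Dobriban, K. Fortney, S. K. Kim, and A. B. Owen. Optimal multiple testing under a Gaussian prior on the effect sizes. *Biometrika*, 102(4), 2015.

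[10] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

[11] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[12] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019. arXiv:1711.11029.

[13] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[14] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021.

[15] R. Meka. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Annals of Applied Probability*, 25(2), 2015.

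[16] J. Neil, C. Storlie, C. Hash, A. Brugh, and M. Fisk. Scan statistics for the online detection of locally anomalous subgraphs. *Technometrics*, 2013.

[17] C. Scott and R. Nowak. A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51(11), 2005.

[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[19] L. Wasserman and K. Roeder. Weighted hypothesis testing. arXiv:math/0604172, 2006.

[20] G. Yan and S. Eidenbenz. Sim-Watchdog: Leveraging temporal similarity for anomaly detection in dynamic graphs. In *ICDCS*, 2014.

[21] L. Zosin and S. Khuller. On directed Steiner trees. In *SODA*, 2002.

## Appendix A: Proof of Theorem 2

Both appendices use the following observation. For a standard normal variable $g_u$ and $x\ge0$, we have $\Pr[|g_u|\ge x]\ge e^{-x^2}/C$. Hence, for independent coordinates indexed by a set $U$,

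$$\Pr\Big[\max_{u\in U}|g_u|\ge x\Big]\le\frac12\quad\Longrightarrow\quad|U|\le Ce^{x^2}. \tag{8}$$

Consider a graph $\Gamma$ on $\nu$ vertices, with $\nu\to\infty$. Set

$$\ell=\lceil\log_2\nu\rceil,\qquad t=\ell^5,\qquad h=2\lceil\ell^{1-\epsilon}/2\rceil\le\ell .$$

Fix a partition of the vertices into $t$ classes of nearly equal size. A clique is *rainbow* if its vertices lie in distinct classes. A *color* is a set of $h$ classes, so every rainbow $h$-clique has a color. A vertex set *covers* a color if it contains a rainbow $h$-clique of that color.

**Lemma 8:** With probability $1-o(1)$ over $\Gamma\sim G(\nu,1/2)$, every set of at most $2^{h/20}$ vertices covers at most a $3/\ell+h2^{-3h/40}=o(1)$ fraction of the colors.

*Proof:* Throughout, $B$ denotes a uniformly random color.

**Step 1: Good and bad vertices.** Fix a sequence $u_1,u_2,\dots$ of distinct vertices. We label them in order. Let $\mathcal K_{i,s}(B)$ be the family of rainbow $s$-cliques formed by good vertices among $u_1,\dots,u_{i-1}$ whose classes lie in $B$. Let $\phi_{i,s}(B)$ be the fraction of these cliques that lie in the neighborhood of $u_i$, with value 0 if the family is empty. Call $u_i$ *good* if

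$$\mathbb E_B\,\phi_{i,s}(B)\le2^{-s/2}\qquad\text{for all }h/2\le s<h,$$

and *bad* otherwise. This label depends only on the edges among $u_1,\dots,u_i$.

Condition on the edges among $u_1,\dots,u_{i-1}$, and let $q=\ell^3$. Draw independent colors $B_1,\dots,B_q$, and a uniform clique $K_j\in\mathcal K_{i,s}(B_j)$ for each. Averaging over the edges at $u_i$ gives

$$\mathbb E\big[(\mathbb E_B\phi_{i,s}(B))^q\big]=\mathbb E\,2^{-|K_1\cup\dots\cup K_q|}\le2^{-qs}\,\mathbb E\prod_{j=1}^q2^{|B_j\cap(B_1\cup\dots\cup B_{j-1})|}.$$

In the middle expression, the integrand is taken to be zero if some family is empty. The inequality holds because the cliques are rainbow.

For a fixed set $X$ of at most $qh$ classes, $2^{|B\cap X|}$ counts the subsets of $X$ contained in $B$. Its expectation is therefore at most $(1+h/t)^{qh}\le e$. So the $q$th moment above is at most $(e2^{-s})^q$. By Markov's inequality, $u_i$ is bad with conditional probability at most $h(e2^{-h/4})^q\le2^{-q}$.

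**Step 2: Every sequence has few bad vertices.** Let $\eta=3/\ell^2$. A fixed sequence of length $p$ has at least $\eta p$ bad vertices with probability at most $2^p2^{-q\eta p}=2^{p-3\ell p}$. There are at most $2^{\ell p}$ such sequences. Summing over $p\ge1$, with probability $1-o(1)$ every sequence has less than an $\eta$ fraction of bad vertices. Fix a graph with this property.

**Step 3: Few colors use bad vertices.** Let $|U|\le2^{h/20}$. For each covered color $B$, fix a clique $K_B\subseteq U$ of that color. Let $f(u)$ be the probability that $B$ is covered and $u\in K_B$, so that $\sum_uf(u)\le h$.

Order $U$ by decreasing $f$, and label it as in Step 1. Every prefix has less than an $\eta$ fraction of bad vertices. Summation by parts gives

$$\sum_{u\text{ bad}}f(u)\le\eta\sum_uf(u)\le\eta h\le3/\ell .$$

Thus $K_B$ contains a bad vertex for at most a $3/\ell$ fraction of the colors.

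**Step 4: Good vertices cover few colors.** Call $B$ *exceptional* if $\phi_{i,s}(B)>2^{-h/8}$ for some good $u_i$ and some $h/2\le s<h$. By Markov's inequality, the fraction of exceptional colors is at most $h|U|2^{-h/8}\le h2^{-3h/40}$.

Fix a color $B$ that is not exceptional. Let $Y_s$ count the rainbow $s$-cliques of good vertices of $U$ with classes in $B$. Counting cliques by their last vertex gives $Y_{s+1}\le|U|2^{-h/8}Y_s$ for $h/2\le s<h$. Since $Y_{h/2}\le|U|^{h/2}$,

$$Y_h\le|U|^h2^{-h^2/16}\le2^{h^2/20-h^2/16}<1 .$$

Hence every covered color is exceptional or was counted in Step 3. □

*Proof of Theorem 2:* Given $\Gamma$, create one coordinate for each vertex and one for each of the $n=\binom th$ colors. Let $A$ be the identity, and put $\theta_0=\lceil2\sqrt{\ln t}\rceil$. For each color $B$, create the anomaly $y_B=n\theta_0e_B$, where $e_B$ is its coordinate vector. For each rainbow $h$-clique $K$ of color $B$, create the measure

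$$\|z\|_K=\max\Big\{|z_B|/n,\ \max_{u\in K}|z_u|\Big\}.$$

If there is no such clique, reject. Note that $\|y_B\|_K$ equals $\theta_0$ when $K$ has color $B$, and equals 0 otherwise.

Run the supposed algorithm to obtain $\theta$, and let $U$ be the union of the cliques $K$ with $\theta_K\le\lambda\theta_0$. Accept if $|U|\le2^{h/20}$ and $U$ covers at least $\alpha n$ colors. The total time is $\nu^{O(h)}=\nu^{o(\log\nu)}$.

**Case 1: $\Gamma\sim G(\nu,1/2)$.** By Lemma 8, we accept with probability $o(1)$.

**Case 2: $\Gamma$ has a planted clique.** With probability $1-o(1)$, the clique meets all $t$ classes. Choose one planted vertex from each class. Give threshold $\theta_0$ to the $h$-subsets of these $t$ vertices, and $\infty$ to all other measures. This detects every anomaly, with false positive rate at most

$$2te^{-\theta_0^2/2}+2ne^{-n^2\theta_0^2/2}=o(1).$$

Hence $\mathrm{OPT}=n$. When the algorithm succeeds, $U$ therefore covers at least $\alpha n$ colors.

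Moreover, $|g_u|\ge\lambda\theta_0$ for any $u\in U$ causes an alarm. Since $\ln(mn)\le2\ell^2$, we have $\lambda^2\le2\ell^{1-4\epsilon}$. Eq. (8) gives

$$|U|\le\exp\big(O(\ell^{1-4\epsilon}\ln\ell)\big)\le2^{h/20}.$$

We thus accept with probability at least $3/4-o(1)$. The two cases together contradict SPCH. □

## Appendix B: Proof of Theorem 4

*Proof:* We use Theorem 1.3 of [12]: unless FPT = W[1], no algorithm with running time $f(k)\,n^{O(1)}$, for a computable function $f$, approximates $k$-Dominating Set on $n$ vertices within a factor $(\log n)^{1/\mathrm{poly}(k)}$.

Consider a graph on $n$ vertices that has a dominating set of size $k$. Let $d=m=n$, let $A$ be the identity, and let $\|z\|_s=|z_s|$. Put $\theta_0=\lceil\sqrt{2\ln(2k/\gamma)}\rceil$. Let $y_i$ be $\theta_0$ times the indicator vector of the closed neighborhood of vertex $i$.

Giving threshold $\theta_0$ to the dominating set, and $\infty$ to the other vertices, detects every anomaly. Its false positive rate is at most $2ke^{-\theta_0^2/2}\le\gamma$, so $\mathrm{OPT}=n$.

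The supposed algorithm therefore returns $\theta$ for which $U=\{s:\theta_s\le\lambda\theta_0\}$ is a dominating set. By Eq. (8),

$$|U|\le C\exp\big(\theta_0^2(\ln\ln n)^{1-2\epsilon}\big).$$

For any fixed polynomial in the exponent, this is at most $(\log n)^{1/\mathrm{poly}(k)}$ once $n$ exceeds a computable function of $k$. For smaller $n$, exhaustive search takes time bounded by a computable function of $k$. This gives the approximation excluded by [12], unless FPT = W[1]. □
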